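\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Risk}{\mathcal R}
\newcommand{\hR}{\widehat{\mathcal R}}
\newcommand{\hW}{\widehat W}
\newcommand{\tV}{\widetilde V}
\newcommand{\CE}{\mathcal E_{\mathrm{CE}}}
\newcommand{\ZO}{\mathcal E_{01}}
\newcommand{\Tail}{\mathcal T}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\title{Sharp Constants and Overtraining Laws\\ for Sketched Multiclass Softmax Regression}
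\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze full-batch gradient descent for a softmax student that sees $N$ labeled examples
through an $M$-dimensional sketch of Gaussian power-law features. Chen et al.\ (2026) found the
order of its risk for rough teachers when $N$ is much larger than $M^2/k_T$, where $k_T$ is the
number of learned directions. We cover every source exponent and assume only that
$1\ll k_T\ll N$, which is necessary for consistency. In this range we identify the exact leading
constants of the cross-entropy excess, the excess zero--one risk and the decision disagreement.
We then follow gradient descent after it starts to memorize the sample. For the two decision
metrics we obtain matching bounds for all large widths, sample sizes and horizons. For wide
students the cross-entropy excess is of order $\log\tau$, where $\tau$ is the horizon in units of
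the memorization time. With two classes, the power law and the logarithmic law meet at the
separability threshold, where the risk has a peak of height $\sqrt\tau$ up to a logarithmic factor.
\end{abstract}

\section{Introduction}

A scaling law predicts test loss from the size of a model, the size of its training set and the
length of its training \citep{kaplan2020,hoffmann2022}. The best understood solvable example is
least squares on a random sketch of power-law features \citep{lin2024,lin2025,paquette2024}.
There, gradient descent (GD) acts as a linear spectral filter, and its risk can be computed one
mode at a time.

Classifiers are trained with softmax cross-entropy, whose curvature changes along the trajectory
and vanishes for large logits. They are also judged by their decisions as well as their
probabilities. \citet{chen2026} recently carried the sketched model over to this setting. Let $a$
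and $b$ be the exponents of the feature and teacher spectra, $H_T$ the sum of the learning rates,
and $k_T=\min\{M,H_T^{1/a}\}$. Their main theorem gives the expected cross-entropy excess as
\begin{equation}\label{eq:old}
 \E\,\CE(V_T)\asymp k_T^{1-b}+\frac{k_T}{N}
 \qquad\text{if}\quad 1<b<a+1\quad\text{and}\quad
 \frac{M^2\log^3(N+T)}{Nk_T}\to0 .
\end{equation}
They obtain the same order for the excess zero--one risk, and its square root for the
disagreement with the teacher.

The law \eqref{eq:old} leaves several questions open. Its hypothesis forces $M\ll N$, so it
excludes every overparameterized student and every run that fits the labels. It excludes smooth
teachers. It also leaves the weights of approximation, bias and variance unknown, so that
\citet{chen2026} fit them from simulations.

We address these questions in the same model and for the same algorithm.
Section~\ref{sec:prelim} describes the model, and Section~\ref{sec:main} states the results.

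\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item \textbf{Exact constants under the optimal sample-size condition.}
For every $b>1$ and every ratio $M/N$, we compute all three metrics up to a factor $1+o(1)$ when
$k_T\to\infty$ and $k_T/N\to0$. They are explicit functions of one $(C-1)\times(C-1)$ matrix, where
$C$ is the number of classes.

\item \textbf{Scaling laws after memorization.}
We give matching bounds for the two decision metrics with no relation assumed among $M$, $N$ and
$T$. For $M\ge2N$ we prove that the term $k_T/N$ of the cross-entropy law continues as
$\log(1+H_T^{1/a}/N)$.

\item \textbf{The interpolation peak and optimal tuning.}
For two classes we locate the boundary between the two cross-entropy laws and find the exponent of
the peak there. For any number of classes we characterize the rate-optimal widths and horizons.
\end{itemize}

\paragraph{Notation.}
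The letters $c,K$ denote positive constants that may change between occurrences. These constants,
and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $C$ and on the constants of
the assumptions in force. In a limit statement, every other quantity may vary along the sequence.
We write $\|V\|_W^2=\tr(VWV^\top)$ and $x_-=\max\{-x,0\}$. Except in
Appendix~\ref{app:sketch}, probabilities and expectations are conditional on the sketch.

\section{Preliminaries}\label{sec:prelim}

We use the model of \citet{chen2026}. Fix $C\ge2$, put $r=C-1$, and let the columns of
$U\in\R^{C\times r}$ be an orthonormal basis of $\mathbf 1_C^\perp$. For $h\in\R^r$ and a one-hot
label $y$, define
\[
 p(h)=\operatorname{softmax}(Uh),\qquad
 \Phi(h)=\log\sum_{l=1}^Ce^{(Uh)_l},\qquad
 \ell(h,y)=\Phi(h)-y^\top Uh .
\]

\subsection{Teacher model and sketched observations}

An input is $x\sim\mathcal N(0,\Sigma)$ in $\R^d$. Its label has conditional law $p(A_*x)$, where
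$A_*\in\R^{r\times d}$ is the teacher. The sketch $S\in\R^{M\times d}$ has independent
$\mathcal N(0,1/M)$ entries, and $d\ge2M$. The student receives $N$ independent copies $(z_i,y_i)$
of $(z,y)$, where $z=Sx$. We write $W=S\Sigma S^\top$ and $\hW=N^{-1}\sum_iz_iz_i^\top$.

\subsection{Sketched softmax model and optimization}

A student $V\in\R^{r\times M}$ predicts $p(Vz)$. Its empirical risk is
$\hR(V)=N^{-1}\sum_i\ell(Vz_i,y_i)$. Full-batch GD is the recursion
\[
 V_0=0,\qquad V_t=V_{t-1}-\eta_t\nabla\hR(V_{t-1}),\qquad H_t=\eta_1+\dots+\eta_t .
\]
The steps are deterministic and satisfy $0<\eta_t\le\eta_0$, for a sufficiently small constant
$\eta_0\le1/4$.

\subsection{Population risk and evaluation}

Let $\Risk(V)=\E\,\ell(Vz,y)$ and $\Risk_*=\E\,\ell(A_*x,y)$. Let $g_V$ and $g_*$ be the classes
that maximize $UVz$ and $UA_*x$, with ties broken by the smallest index. The three metrics are
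\[
 \CE(V)=\Risk(V)-\Risk_*,\qquad
 \ZO(V)=\E_x\bigl[p_{g_*}(A_*x)-p_{g_V}(A_*x)\bigr],\qquad
 D(V)=\PP_x(g_V\ne g_*).
\]

\subsection{Spectral Error Decomposition}

Put $\Theta=A_*\Sigma^{1/2}$ and $X=S\Sigma^{1/2}$. Take a singular value decomposition
$X=\sum_{j\le M}\sqrt{\mu_j}\,\mathsf u_j\phi_j^\top$, so that $\mu_1\ge\dots\ge\mu_M>0$ are the
eigenvalues of $W$. Define
\[
 \theta_j=\Theta\phi_j,\qquad
 \Theta_\perp=\Theta-\sum_j\theta_j\phi_j^\top,\qquad
 \Delta_M=\|\Theta_\perp\|_F^2,\qquad
 \bar V=\Theta X^\top W^{-1}.
\]
Then $\bar Vz=\E[A_*x\mid z]$, and the squared logit error of a student is
\[
 \err(V)^2:=\E_x\|Vz-A_*x\|_2^2=\|VX-\Theta\|_F^2=\Delta_M+\|V-\bar V\|_W^2 .
\]
Let $B_*=\E\,\nabla^2\Phi(A_*x)$ and $\Psi_j=\prod_{t\le T}(I_r-\eta_t\mu_jB_*)$. We will show
that the logit error of $V_T$ has approximate covariance
\begin{equation}\label{eq:Omega}
 \boxed{\;\Omega_T=
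 \underbrace{\Theta_\perp\Theta_\perp^\top}_{\text{approximation}}
 +\underbrace{\sum_{j\le M}\Psi_j\theta_j\theta_j^\top\Psi_j}_{\text{bias}}
 +\underbrace{\frac1N\sum_{j\le M}(I_r-\Psi_j)^2B_*^{-1}}_{\text{variance}}\;.}
\end{equation}
This matrix does not depend on the training sample.

\section{Main Results}\label{sec:main}

\subsection{Assumptions and Interpretations}

Let $(\lambda_j,v_j)$ be the eigenpairs of $\Sigma$, with $\lambda_1\ge\lambda_2\ge\cdots$.

\begin{assumption}[Power-law covariance]\label{as:cov}
For some $a>1$, we have $\lambda_j\asymp j^{-a}$ for $1\le j\le d$.
\end{assumption}

\begin{assumption}[Power-law teacher source]\label{as:src}
For some $b>1$, we have $\lambda_j\|A_*v_j\|_2^2\asymp j^{-b}$ for $1\le j\le d$.
\end{assumption}

\begin{assumption}[Nondegenerate teacher contrasts]\label{as:dec}
For some $\kappa_{\rm dec}>0$, we have $\Theta\Theta^\top\succeq\kappa_{\rm dec}I_r$.
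\end{assumption}

These are the assumptions of \citet{chen2026}, without the restriction $b<a+1$. The first two are
in force throughout, and they give $\|\Theta\|_F\asymp1$. The third is used only for the decision
metrics.

\paragraph{Spectral interpretation.}
Let $L_m=\sum_{j\le m}j^{a-b}$, which is the order of the squared norm of the first $m$ teacher
coordinates. Define
\[
 k_T=\min\{M,H_T^{1/a}\},\qquad
 \beta_T=k_T^{1-b}+\frac{k_T^{1-a}L_{k_T}}{M},\qquad
 Q=\beta_T+\frac{k_T}{N},\qquad
 \tau=\frac{H_T}{N^a}.
\]
The first term of $\beta_T$ is the teacher energy in the directions not yet learned. The second is
the energy that the sketch mixes from learned directions into unlearned ones. It is the
feature-embedding term that \citet{paquette2024} found for least squares. If $b<a+1$, then
$\beta_T\asymp k_T^{1-b}$ and $Q$ is the scale in \eqref{eq:old}. If $b>a+1$, then
$\beta_T\asymp k_T^{1-b}+k_T^{1-a}/M$. In all cases $\beta_T\to0$ as $k_T\to\infty$. A wide student
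needs a horizon of order $N^a$ to learn $N$ directions, and $\tau$ measures time in this unit.

\paragraph{High-probability sketch event.}
Put $\bar q=\max\{1,(b-1)/a\}$ and $\Tail(u)=\Delta_M+\sum_{\mu_j\le u}\|\theta_j\|_2^2$. The event
$\mathcal G$ consists of three properties.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item \textbf{Spectrum:} $\mu_j\asymp j^{-a}$ for all $j\le M$.
\item \textbf{Source:} $\Tail(1/H_T)\gtrsim\beta_T$, and $\Tail(u)\lesssim(uH_T)^{\bar q}\beta_T$
for all $u\ge1/H_T$.
\item \textbf{Approximation:} for each integer $1\le m\le M/2$, some student $V^{(m)}$ has
$\|V^{(m)}\|_F^2\lesssim L_m$ and $\err(V^{(m)})^2\lesssim m^{-a}L_m$.
\end{enumerate}
By Lemma~\ref{lem:sketch}, this event has probability at least $1-Ke^{-ck_T}$. When $b<a+1$ the
probability is at least $1-Ke^{-cM}$, as in \citet{chen2026}. From now on we fix $S\in\mathcal G$
and assume $\min\{M,N,H_T\}\ge K_0$. Here $K_0$ is a large constant, and $c_0$ below is a small one.

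\subsection{Full-Batch GD Scaling}

We begin with the range in which GD is consistent.

\begin{theorem}[Sharp cross-entropy scaling]\label{thm:sharp}
Let $a,b>1$. Along any sequence with $k_T\to\infty$, $k_T/N\to0$ and $\log H_T\le c_0N$,
\[
 \boxed{\;\E\,\CE(V_T)=\frac{1+o(1)}2\,\tr(B_*\Omega_T),\qquad
 \tr(B_*\Omega_T)\asymp\beta_T+\frac{k_T}{N}.\;}
\]
\end{theorem}

Since $k_T\le M$ and $H_T\le T$, the hypothesis of \eqref{eq:old} implies $k_T/N\to0$ and
$\log H_T=o(N)$. Theorem~\ref{thm:sharp} therefore contains \eqref{eq:old}. The next theorem
drops the condition $k_T/N\to0$.

\begin{theorem}[Cross-entropy scaling with overtraining]\label{thm:all}
Let $a,b>1$ and $\log H_T\le c_0N$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $M\le c_0N$ or $\tau\le1$, then
\begin{equation}\label{eq:power}
 \boxed{\;\E\,\CE(V_T)\asymp\beta_T+\frac{k_T}{N}.\;}
\end{equation}
\item If $M\ge2N$, then
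\begin{equation}\label{eq:log}
 \boxed{\;\E\,\CE(V_T)\asymp\beta_T+\log\Bigl(1+\frac{H_T^{1/a}}{N}\Bigr).\;}
\end{equation}
\item If $M>c_0N$ and $\tau\ge1$, then $1\lesssim\E\,\CE(V_T)\lesssim\sqrt\tau$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) miss only the window where $c_0N<M<2N$ and $\tau\gg1$. For two classes we can
say what happens inside it. Code the label as $\sigma=\sqrt2\,U^\top y\in\{\pm1\}$, put
$\chi=\sigma\bar Vz/\|\bar V\|_W$, and let $\gamma\sim\mathcal N(0,1)$ be independent of $\chi$.
The separability threshold of \citet{candes2020}, computed for the sketched data, is
\[
 \kappa_*=\min_{t\in\R}\E\,(t\chi+\gamma)_-^2 .
\]

\begin{theorem}[Threshold and peak for two classes]\label{thm:peak}
Let $C=2$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Fix $\epsilon>0$, allow all constants to depend on $\epsilon$, and let $\log H_T\le c_0N$.
Then \eqref{eq:power} holds whenever $M\le(\kappa_*-\epsilon)N$, and \eqref{eq:log} holds whenever
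$M\ge(\kappa_*+\epsilon)N$.
\item Let $\tau\ge K_0$ and $\epsilon_\tau=\sqrt{(\log\tau)/\tau}$. If $N$ is large enough in terms
of $\tau$, and $2\epsilon_\tau\le\sqrt{M/N}-\sqrt{\kappa_*}\le3\epsilon_\tau$, then
\[
 \sqrt{\tau/\log\tau}\;\lesssim\;\E\,\CE(V_T)\;\lesssim\;\sqrt\tau .
\]
\end{enumerate}
\end{theorem}

Fix a large $\tau$ and let the width pass through $\kappa_*N$. The risk goes from order $1$ to
$\tau^{1/2-o(1)}$, and then falls to order $\log\tau$. In particular, the exponent in
Theorem~\ref{thm:all}(iii) cannot be lowered.

\paragraph{On the sample-size condition.}
Theorem~\ref{thm:all} shows that the risk tends to zero only if $k_T\to\infty$ and $k_T/N\to0$. So
Theorem~\ref{thm:sharp} covers the entire range of consistency at these horizons. The ceiling
$H_T\le e^{c_0N}$ serves only to control the contribution of exponentially unlikely samples to an
unbounded loss. Some ceiling is needed in \eqref{eq:power}. Indeed, for fixed $M$ and $N$ the
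sample is separable with positive probability, so the expected risk diverges as $H_T\to\infty$.

\paragraph{Proof sketch.}
\citet{chen2026} control the empirical Hessian in all $M$ directions, and then sum a nonlinear
remainder over time. These steps produce the factor $M^2$ and the logarithms in \eqref{eq:old}. We
control only the empirical gradient, in a norm whose effective dimension is $k_T$, and we treat
slow and fast modes differently.

By Stein's identity, the population gradient acts on each eigenvector of $W$ through an $r\times r$
matrix. A slow mode can therefore move only in proportion to its own signal and noise. The error in
the fast modes is bounded by the current empirical gradient. Together these facts show that each
doubling of the horizon shrinks the excess training loss by any prescribed factor, until it reaches
the level of the slow modes. Because that factor is arbitrary, the argument works for every $b$.

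\paragraph{From orders to constants.}
We compare GD with a linear recursion driven by $B_*$ and the score at the teacher. On slow modes,
the difference is a time average of negligible terms. On fast modes, both recursions have nearly
solved their stationarity equations at time $T$, so no sum over time is needed. Up to lower-order
terms, the logit error of GD then has covariance $\Omega_T$ and is uncorrelated with the teacher
logits.

\paragraph{From learning to memorization.}
Because $a>1$, the norms $\|V\|_W$ and $\|V\|_W+N^{-a/2}\|V\|_F$ are equivalent on the span of the
data. The student thus cannot hide large training margins in directions that test inputs do not
see. Margins of order $\log\tau$ force test logits of the same order. For the decision metrics, we
show that GD beats the Bayes risk on the sample by a constant once $k_T\gtrsim N$. No student in
the span of the data can do so while pointing close to the teacher.

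\subsection{Further Implications}

For classes $l\ne l'$, put $w_{ll'}=U^\top(e_l-e_{l'})$ and $h=A_*x$. Let $f_{ll'}$ be the density
of $w_{ll'}^\top h$, and let $\mathcal F_{ll'}$ be the event that no other class has a larger
logit than $l$ or $l'$. Define the boundary weights
\[
 \omega_{ll'}=f_{ll'}(0)\,\PP(\mathcal F_{ll'}\mid w_{ll'}^\top h=0),\qquad
 \pi_{ll'}=f_{ll'}(0)\,\E[p_l(h)\mathbf 1_{\mathcal F_{ll'}}\mid w_{ll'}^\top h=0].
\]

\begin{theorem}[Classification scaling]\label{thm:class}
Let $a,b>1$ and suppose that Assumption~\ref{as:dec} holds. For all $M,N,H_T\ge K_0$,
\[
 \boxed{\;\E\,\ZO(V_T)\asymp\min\{1,Q\},\qquad \E\,D(V_T)\asymp\min\{1,Q\}^{1/2}.\;}
\]
If $k_T\to\infty$ and $k_T/N\to0$, then
\begin{align*}
 \E\,\ZO(V_T)&=\frac{1+o(1)}2\sum_{l<l'}\pi_{ll'}\,w_{ll'}^\top\Omega_Tw_{ll'},\\
 \E\,D(V_T)&=(1+o(1))\sum_{l<l'}\omega_{ll'}\sqrt{\tfrac2\pi\,w_{ll'}^\top\Omega_Tw_{ll'}}\,.
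\end{align*}
\end{theorem}

This theorem needs no ceiling on $H_T$. Since the lower bounds now hold at all large widths and
horizons, they tell us exactly which tunings are rate-optimal.

\begin{corollary}[Rate-optimal tuning]\label{cor:tune}
Among large widths and horizons with $\log H_T\le c_0N$, the best order of $\E\,\CE(V_T)$ is
$N^{-(b-1)/b}$, for every $b>1$. It is attained if and only if $k_T\asymp N^{1/b}$ and
\[
 M\gtrsim
 \begin{cases}
 N^{1/b},&b<a+1,\\
 N^{1/b}\log N,&b=a+1,\\
 N^{1-a/b},&b>a+1.
 \end{cases}
\]
Under Assumption~\ref{as:dec} the same holds for $\E\,\ZO(V_T)$, and for $\E\,D(V_T)$ with the rate
$N^{-(b-1)/(2b)}$.
\end{corollary}

Extra width never harms the rate of a properly stopped student. For $b\ge a+1$, optimality
requires $M\gg k_T$, so a narrow student trained to convergence is suboptimal.

The results of this section are assembled in Appendix~\ref{app:final} from
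Appendices~\ref{app:geom}--\ref{app:dec}. The external tools are stated in
Appendix~\ref{app:aux}.

\section{Related Work}

\paragraph{Sketched spectral scaling.}
The closest work is \citet{chen2026}. From it we take the model, the three metrics, the Stein form
of the population gradient, and the idea of comparing GD with a linear filter. Our decision lemmas
sharpen their boundary estimates and give a global version of their angular rigidity. The
head--tail analysis of a Gaussian sketch comes from \citet{lin2024}; see also \citet{lin2025}.
\citet{paquette2024} derived the embedding term through a deterministic equivalent.
Appendix~\ref{app:sketch} proves the two-sided finite-width version that we need.

\paragraph{Early stopping in logistic regression.}
\citet{wu2025} bound the risk of oracle-stopped GD in well-specified binary regression. For
$b>a+1$ their rate is $\widetilde O(N^{-a/(a+1)})$. They also prove a zero--one lower bound of
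order $(\log N)^{-1/2}$ for interpolators with sparse teachers, and they conjecture a constant
lower bound for the maximum-margin limit. Theorem~\ref{thm:class} gives such a bound in the
present model, uniformly over all horizons with $k_T\gtrsim N$. \citet{chenmaz2026} analyze GD for
isotropic binary data with more samples than dimensions. They also use Stein's identity and
uniform gradient bounds, and they track the signal strength, which we keep bounded.
\citet{buna2026} prove minimax optimality of early stopping for Gaussian mixtures.

\paragraph{Rates for other estimators.}
Fast rates are known for the logistic maximum likelihood estimator \citep{chardon2024}. They are
also known for Tikhonov and iterated Tikhonov regularization with self-concordant losses
\citep{marteau2019,beugnot2021}. Our results instead give the leading term of the risk of the last
GD iterate.

\paragraph{Separable data and double descent.}
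On a fixed separable sample, the norm of the iterates and the test loss grow logarithmically in
time \citep{soudry2018,ji2018}. We borrow the scaled separator used as a comparator by
\citet{ji2018}. What \eqref{eq:log} adds is the onset $N^a$, together with upper and lower
constants that are uniform in $M$ and $N$. The threshold $\kappa_*$ is due to \citet{candes2020},
and its derivation by Gaussian comparison appears in \citet{deng2019}. Double descent of the
classification error is studied there and by \citet{gerace2020}. \citet{beck2024} study slow
dynamics near the threshold. Theorem~\ref{thm:peak} concerns the height of the cross-entropy peak
at a finite horizon.

\section{Conclusion}

In sketched softmax regression, GD behaves to leading order like a linear spectral filter
throughout the range in which it is consistent. One covariance matrix then determines all three
metrics, including their constants. After memorization begins, the decision metrics stay at a
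constant level, while the cross-entropy of a wide student grows logarithmically.

One range is unresolved. For $C\ge3$, $c_0N<M<2N$ and $\tau\to\infty$, our cross-entropy bounds do
not match. For $C=2$ we have the exponent of the peak but not its full profile. It would also be
useful to find a substitute for Stein's identity that covers non-Gaussian inputs.

\clearpage
\appendix

\section{Preliminary Geometry and Localization}\label{app:geom}

In the appendices we write $H,k,\beta$ for $H_T,k_T,\beta_T$. For $\lambda\in[0,1]$ and $u>0$, put
\[
 \|V\|_\lambda^2=\|V\|_W^2+\lambda\|V\|_F^2,\qquad
 \|G\|_{\lambda,*}=\|G(W+\lambda I)^{-1/2}\|_F,\qquad
 P_u=\mathbf 1_{(0,u]}(W),\qquad P_u^\perp=I-P_u .
\]
The two norms are dual to each other. By (S1),
\[
 d_\lambda:=\sum_j\frac{\mu_j}{\mu_j+\lambda}\asymp\min\{M,\lambda^{-1/a}\}.
\]
We also use
\[
 B(V)=\E\,\nabla^2\Phi(Vz),\qquad
 \Xi(V)=\nabla\hR(V)-\nabla\Risk(V),\qquad
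 \psi(h,y)=\max_l(Uh)_l-y^\top Uh .
\]
The function $\psi$ is positively homogeneous in $h$, and $0\le\psi\le\ell$. Both $\psi$ and $\ell$
are $\sqrt2$-Lipschitz in $h$. We write $P_N$ for the sample average and $P$ for the population
average.

\subsection{Population geometry}

Versions of parts (a), (b) and (e) of the next lemma appear in \citet{chen2026}.

\begin{lemma}[Softmax geometry]\label{lem:geom}
Let $V\in\R^{r\times M}$ and $E=VX-\Theta$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\nabla\Risk(V)=(B(V)V-B_*\bar V)W$. Moreover, $0\preceq B(V)\preceq I$ and
$cI\preceq B_*\preceq I$.
\item $P\psi(Vz,y)\gtrsim\|V\|_W$.
\item $\CE(V)\asymp\min\{\err(V)^2,\err(V)\}$.
\item $\|B(V)-B_*\|_\op\lesssim\|E\Theta^\top\|_F+\|E\|_F^2$.
\item If $\|V\|_W,\|V'\|_W\lesssim1$, then $\|V-V'\|_W\lesssim\|B(V)V-B(V')V'\|_W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_{\min}(h)=\min_lp_l(h)\ge e^{-2\|h\|}/C$. The form $e^\top\nabla^2\Phi(h)e$ is the variance
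of the entries of $Ue$ under $p(h)$. These entries sum to zero, so
$p_{\min}(h)I\preceq\nabla^2\Phi(h)\preceq I$. Let $h,e$ be centered Gaussian vectors in $\R^r$,
possibly dependent, with $\E\|h\|^2\lesssim1$. For $n\in\{1,2\}$, Cauchy--Schwarz gives
\begin{equation}\label{eq:pmin}
 \E\bigl[p_{\min}(h)\|e\|^n\bigr]\ge\frac{(\E\|e\|^{n/2})^2}{\E\,p_{\min}(h)^{-1}}
 \gtrsim(\E\|e\|^2)^{n/2}.
\end{equation}

(a) Stein's identity gives $\E[\nabla\Phi(Vz)z^\top]=B(V)VW$ and
$\E[U^\top yz^\top]=B_*\Theta X^\top=B_*\bar VW$. The matrix bounds follow from those on
$\nabla^2\Phi$.

(b) We have $\E[\psi(Vz,y)\mid x]\ge p_{\min}(A_*x)\|UVz\|_\infty$. Apply \eqref{eq:pmin} with
$n=1$.

(c) For a standard Gaussian $g\in\R^d$,
\begin{equation}\label{eq:breg}
 \CE(V)=\int_0^1(1-t)\,\E\bigl[(Eg)^\top\nabla^2\Phi(\Theta g+tEg)(Eg)\bigr]\,dt .
\end{equation}
As a function of an arbitrary $E\in\R^{r\times d}$, the right side is the excess risk of the logits
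$(\Theta+E)g$. It is therefore convex, $\sqrt2$-Lipschitz, and zero at $E=0$. By \eqref{eq:pmin}
it is of order $\|E\|_F^2$ when $\|E\|_F\le1$. It follows that it is of order $\|E\|_F$ when
$\|E\|_F\ge1$.

(d) The covariances of $Vz$ and $A_*x$ differ by $E\Theta^\top+\Theta E^\top+EE^\top$. Interpolate
linearly between them. The derivative of a Gaussian expectation $\E f$ with respect to the
covariance is $\frac12\E\nabla^2f$, and the fourth derivatives of $\Phi$ are bounded.

(e) By \eqref{eq:pmin}, $\Risk$ is strongly convex in $\|\cdot\|_W$ on the segment from $V$ to
$V'$. By (a) and Cauchy--Schwarz,
\[
 c\|V-V'\|_W^2\le\langle\nabla\Risk(V)-\nabla\Risk(V'),V-V'\rangle
 \le\|B(V)V-B(V')V'\|_W\,\|V-V'\|_W .\qedhere
\]
\end{proof}

\subsection{Localization of the empirical trajectory}

\begin{lemma}[Localization]\label{lem:loc}
There are a constant $\delta\in(0,1)$ and an event $\mathcal B$ with
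$\PP(\mathcal B^c)\le Ke^{-cN}$ such that the following holds. Put $\lambda_0=0$ if
$M\le\delta N$, and $\lambda_0=(\delta N)^{-a}$ otherwise. Let $G_t=\nabla\hR(V_t)$. On
$\mathcal B$, for all $t$ and all $V$,
\begin{gather}
 \hR(V_t)-\hR(V_{t+1})\ge\tfrac12\eta_{t+1}\|G_t\|_F^2,\qquad
 \|G_{t+1}\|_F\le\|G_t\|_F,\label{eq:descent}\\
 \|V_t-V\|_F^2+2H_t\hR(V_t)\le\|V\|_F^2+2H_t\hR(V),\label{eq:comp}\\
 \|V_t\|_F^2\le2H_t\log C,\qquad
 \|V_t\|_W\lesssim1+\sqrt{\lambda_0}\,\|V_t\|_F.\label{eq:loc}
\end{gather}
In addition, every event $\mathcal A$ satisfies
\begin{equation}\label{eq:bad}
 \E[\CE(V_T)\mathbf 1_{\mathcal A}]\lesssim H\,\PP(\mathcal A)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:dev}(a), with $\lambda=1$ and $v=N$, gives $\|\hW\|_\op\le K$. Next apply
Lemma~\ref{lem:dev}(b) with $\lambda=\lambda_0$ and $v=\delta N$. Together with
Lemma~\ref{lem:geom}(b), it gives for small $\delta$
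\begin{equation}\label{eq:coerc}
 \hR(V)\ge P_N\psi(Vz,y)\ge c\|V\|_W-K\sqrt\delta\,\|V\|_{\lambda_0}
 \ge\tfrac c2\bigl(\|V\|_W-\sqrt{\lambda_0}\|V\|_F\bigr)
 \quad\text{for all }V.
\end{equation}
Let $\mathcal B$ be the event that both bounds hold. For small $\eta_0$ we then have
$0\preceq\eta_t\nabla^2\hR\preceq I$ everywhere.

The first part of \eqref{eq:descent} is the descent lemma. The second holds because
$G_{t+1}=(I-\eta_{t+1}\mathcal H)G_t$, where $\mathcal H$ is an average of Hessians. Convexity and
the descent lemma give
\[
 2\eta_t\bigl(\hR(V_t)-\hR(V)\bigr)\le\|V_{t-1}-V\|_F^2-\|V_t-V\|_F^2 .
\]
Summing and using monotonicity of $\hR(V_t)$ yields the standard inequality \eqref{eq:comp}
\citep[cf.][]{ji2018,wu2025}. Taking $V=0$ gives the first part of \eqref{eq:loc}. The second part
follows from \eqref{eq:coerc} and $\hR(V_t)\le\log C$.

Finally, $\|V_T\|_F\le\sqrt2\,H\,P_N\|z\|$ for every sample, and $\tr W\lesssim1$. So
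\eqref{eq:bad} follows from Lemma~\ref{lem:geom}(c) and Cauchy--Schwarz.
\end{proof}

When $\log H\le c_0N$ with $c_0$ small, \eqref{eq:bad} shows that each event of probability
$Ke^{-cN}$ met below contributes $o(1/N)$ to $\E\,\CE(V_T)$.

\section{Proofs for the Sketch Event}\label{app:sketch}

\begin{lemma}[Sketch event]\label{lem:sketch}
With suitable constants in (S1)--(S3), $\PP_S(\mathcal G)\ge1-Ke^{-ck}$. If $b<a+1$, then
$\PP_S(\mathcal G)\ge1-Ke^{-cM}$.
\end{lemma}

\begin{proof}
Work in the eigenbasis of $\Sigma$, and let subscripts select columns. Put $J=(M/2,2M]$. We use the
Gaussian singular value bounds, with a union bound over dyadic $n$. With probability $1-Ke^{-cM}$,
\begin{equation}\label{eq:headtail}
 S_{\le m}^\top S_{\le m}\succeq cI\quad(m\le M/2),\qquad
 \|S_{\le n}\|_\op^2\lesssim1+n/M\quad(n\le d),\qquad
 S_JS_J^\top\succeq cI .
\end{equation}
Summing over dyadic blocks then gives $\|X_{>m}\|_\op^2\lesssim m^{-a}$ for $1\le m\le M$.

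\emph{Spectrum and approximation.}
We have $\mu_1\lesssim1$ and $\mu_{m+1}\le\|X_{>m}\|_\op^2$. Also
$W\succeq\lambda_jS_{\le j}S_{\le j}^\top$ and $W\succeq\lambda_{2M}S_JS_J^\top$. This proves (S1).
For $m\le M/2$, let
\[
 V^{(m)}=(A_*)_{\le m}(S_{\le m}^\top S_{\le m})^{-1}S_{\le m}^\top .
\]
Then $\|V^{(m)}\|_F^2\asymp L_m$ and $V^{(m)}X_{\le m}=\Theta_{\le m}$. Hence
\begin{equation}\label{eq:errm}
 \err(V^{(m)})^2\lesssim m^{1-b}+\|V^{(m)}X_{>m}\|_F^2\lesssim m^{-a}L_m ,
\end{equation}
which is (S3).

\emph{Upper bound in (S2).}
Let $W_m=X_{\le m}X_{\le m}^\top$. Its nonzero eigenvalues are at least $2u_m$, where
$u_m=c_1m^{-a}$ for a constant $c_1$. Define
\[
 Z_n=V^{(m)}(u_mW_m^+)^n,\qquad \Upsilon_m=\sum_{n\ge0}\|Z_nX_{>m}\|_F .
\]
Then $\|Z_n\|_F\lesssim2^{-n}\sqrt{L_m}$ and
$u_mZ_n=Z_{n+1}W_m=Z_{n+1}(W-X_{>m}X_{>m}^\top)$. For $u\le u_m$, it follows that
\[
 \|Z_nP_u\|_F\le\|Z_{n+1}P_u\|_F+Km^{a/2}\|Z_{n+1}X_{>m}\|_F .
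\]
Sum over $n$, and use $\Tail(u)=\min_V\err(VP_u^\perp)^2$ together with \eqref{eq:errm}. For
$u\le u_m$ we get
\begin{equation}\label{eq:lowmass}
 \|V^{(m)}P_u\|_F\lesssim m^{a/2}\Upsilon_m,\qquad
 \Tail(u)+\err(V^{(m)})^2\lesssim m^{1-b}+\Upsilon_m^2 .
\end{equation}

On \eqref{eq:headtail} we always have $\Upsilon_m^2\lesssim m^{-a}L_m$, and this is $O(m^{1-b})$
if $b<a+1$. For general $b$, condition on $S_{\le m}$, which fixes the $Z_n$. As a function of the
standard Gaussian matrix $\sqrt M S_{>m}$, the variable $\Upsilon_m$ has mean
$O((m^{1-a}L_m/M)^{1/2})$ and Lipschitz constant $O((m^{-a}L_m/M)^{1/2})$. Gaussian concentration
and a union bound give $\Upsilon_m^2\lesssim m^{-a}L_mk/M$ for all $m\le k/2$, outside probability
$Ke^{-ck}$. In both cases,
\begin{equation}\label{eq:ups}
 m^{1-b}+\Upsilon_m^2\lesssim(k/m)^{a\bar q}\beta\qquad(1\le m\le k/2).
\end{equation}
Given $u\ge1/H$, take $m=\lfloor c_2k(uH)^{-1/a}\rfloor$ with $c_2=\min\{1/2,c_1^{1/a}\}$. If
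$m\ge1$, then $u\le u_m$, and \eqref{eq:lowmass}--\eqref{eq:ups} give the upper bound. If $m=0$,
then $(uH)^{\bar q}\beta\gtrsim k^{a\bar q}k^{1-b}\ge1\gtrsim\Tail(u)$.

\emph{A first lower bound.}
From now on $u=1/H$. Under (S1), at most $n=\min\{M,\lceil Kk\rceil\}\asymp k$ eigenvalues exceed
$u$. We have $\Tail(u)=\|\Theta\Pi\|_F^2$, where $\Pi=I-\sum_{\mu_j>u}\phi_j\phi_j^\top$.

Let $\mathsf D$ be diagonal, with independent random signs on $(n/2,2n]$ and ones elsewhere.
Replacing $S$ by $S\mathsf D$ preserves the law of $S$ and the matrix $W$. It replaces
$\sqrt{\Tail(u)}$ by $\|\Theta\mathsf D\Pi\|_F$. For fixed $S$, this is a convex function of the
signs with Lipschitz constant $O(n^{-b/2})$. Its second moment is at least
\[
 \sum_{n/2<j\le2n}\|\Theta e_j\|_2^2\,\Pi_{jj}\gtrsim n^{-b}(3n/2-n).
\]
Convex concentration shows that, outside probability $Ke^{-ck}$,
\begin{equation}\label{eq:signs}
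 \Tail(u)\gtrsim k^{1-b}.
\end{equation}

\emph{Lower bound when $2\Lambda k\le M$.}
Here $\Lambda$ is a large constant, and $k=H^{1/a}$. Put $m=\lfloor c_2k\rfloor$ and
$V^\circ=\bar VP_u^\perp$. By \eqref{eq:lowmass} and \eqref{eq:ups},
\[
 \|V^\circ-V^{(m)}\|_F\le u^{-1/2}\err(V^{(m)})+\|V^{(m)}P_u\|_F\lesssim k^{a/2}\sqrt\beta .
\]
On the block $J'=(\Lambda k,2\Lambda k]$ we have $\|X_{J'}\|_\op^2\lesssim(\Lambda k)^{-a}$. Since
$\Tail(u)=\err(V^\circ)^2$,
\begin{equation}\label{eq:block}
 \sqrt{\Tail(u)}\ge\|\Theta_{J'}-V^{(m)}X_{J'}\|_F-K\Lambda^{-a/2}\sqrt\beta ,
\end{equation}
where $K$ does not depend on $\Lambda$. There are three cases.
\begin{itemize}[leftmargin=*]
\item Let $b<a+1$. Then $\|\Theta_{J'}\|_F^2\gtrsim\Lambda^{1-b}\beta$ and
$\|V^{(m)}X_{J'}\|_F^2\lesssim\Lambda^{-a}\beta$. For large $\Lambda$, \eqref{eq:block} gives
$\Tail(u)\gtrsim\beta$. This case uses only \eqref{eq:headtail}.
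\item Let $b\ge a+1$ and $\beta\le2k^{1-b}$. Then \eqref{eq:signs} suffices.
\item Let $b\ge a+1$ and $\beta\le2k^{1-a}L_k/M$. Condition on $S_{\le m}$, and project the columns
of $\Theta_{J'}-V^{(m)}X_{J'}$ on the top left singular vector of $V^{(m)}$. This gives $|J'|$
independent Gaussians, each with variance at least $c(\Lambda k)^{-a}L_k/M$. A noncentral
chi-square variable stochastically dominates a central one. Hence
$\|\Theta_{J'}-V^{(m)}X_{J'}\|_F^2\gtrsim\Lambda^{1-a}\beta$ outside probability $e^{-ck}$. For
large $\Lambda$, \eqref{eq:block} again gives $\Tail(u)\gtrsim\beta$.
\end{itemize}

\emph{Lower bound when $2\Lambda k>M$.}
Now $k\asymp M$ and $\beta\asymp M^{-a}L_M$, and \eqref{eq:signs} fails with probability at most
$Ke^{-cM}$. Restrict $\bar VX-\Theta$ first to $J$, and then to the first $\lfloor M/2\rfloor$
columns. By \eqref{eq:headtail},
\[
 \sqrt{\Delta_M}\ge cM^{-a/2}\|\bar V\|_F-KM^{(1-b)/2},\qquad
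 \sqrt{\Delta_M}\ge cM^{-a/2}\bigl(\sqrt{L_M}-K\|\bar V\|_F\bigr).
\]
Eliminating $\|\bar V\|_F$ gives $\beta\lesssim\Delta_M+M^{1-b}$. By \eqref{eq:signs}, this is
$O(\Tail(u))$.
\end{proof}

\section{Empirical Full-Batch GD: Trajectory Bound and Linearization}\label{app:lin}

Throughout this appendix, $k\le\delta N$ and $\lambda=1/H$. Then $\lambda_0\le\lambda$. Put
$V^\circ=\bar VP_\lambda^\perp$, so that $\err(V^\circ)^2=\Tail(\lambda)\lesssim\beta$ and
$\|V^\circ\|_\lambda\lesssim1$. By \eqref{eq:loc}, there is a constant $R_0$ such that, on
$\mathcal B$, the ball $\{\|V\|_\lambda\le R_0\}$ contains $V^\circ$ and every iterate. Define
\[
 \varepsilon=\sup_{\|V\|_\lambda\le R_0}\|\Xi(V)\|_{\lambda,*},\qquad \nu=\beta+\varepsilon^2 .
\]
Integrating the tail bound in Lemma~\ref{lem:dev}(c) gives
\begin{equation}\label{eq:nu}
 \E\,\nu^2\lesssim Q^2 .
\end{equation}
Write $B_t=B(V_t)$, $\Xi_t=\Xi(V_t)$ and $\mathsf e_t=\err(V_t)$. By Lemma~\ref{lem:geom}(a),
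\begin{equation}\label{eq:rec}
 G_t=(B_tV_t-B_*\bar V)W+\Xi_t .
\end{equation}

\subsection{A trajectory bound for every source exponent}

\begin{proposition}[Trajectory bound]\label{prop:path}
On $\mathcal B$, for $u\ge\lambda$ and $t\le T$,
\begin{equation}\label{eq:slow}
 \|V_tP_u\|_W\le\sqrt u\,\|V_tP_u\|_F\lesssim uH_t\,(uH)^{\bar q/2}\sqrt\nu .
\end{equation}
Moreover, $H\|G_T\|_F^2\lesssim\nu$. For $\vartheta\in(0,1]$ and $H_t\ge\vartheta H$,
\[
 \mathsf e_t^2+\|V_t-V^\circ\|_\lambda^2\lesssim\vartheta^{-\bar q}\nu .
\]
\end{proposition}

\begin{proof}
\emph{Slow modes.}
The map $V\mapsto V-\eta_{t+1}B_tVW$ multiplies $V\mathsf u_j$ by $I-\eta_{t+1}\mu_jB_t$, which has
operator norm at most one. Therefore \eqref{eq:rec} gives
\[
 \|V_tP_u\|_F\le H_t\Bigl(\|\bar VWP_u\|_F+\max_{t'<t}\|\Xi_{t'}P_u\|_F\Bigr)
 \le H_t\sqrt u\,\bigl(\sqrt{\Tail(u)}+\sqrt2\,\varepsilon\bigr).
\]
With (S2), this proves \eqref{eq:slow}.

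\emph{A decreasing potential.}
Since $V^\circ P_\lambda=0$, the bound \eqref{eq:slow} with $u=\lambda$ gives
\begin{equation}\label{eq:dist}
 \|V_t-V^\circ\|_\lambda^2\le2\|V_t-V^\circ\|_W^2+\lambda\|V_tP_\lambda\|_F^2
 \lesssim\mathsf e_t^2+\nu .
\end{equation}
Integrating $\Xi$ along the segment from $V^\circ$ to $V_t$ yields
\[
 \bigl|\hR(V_t)-\hR(V^\circ)-\CE(V_t)+\CE(V^\circ)\bigr|
 \le\varepsilon\|V_t-V^\circ\|_\lambda\lesssim\sqrt\nu\,\mathsf e_t+\nu .
\]
By Lemma~\ref{lem:geom}(c), $\CE(V_t)\asymp\mathsf e_t^2$ and $\CE(V^\circ)\lesssim\nu$. For a
large constant $K_1$ we conclude that
\[
 f_t:=\hR(V_t)-\hR(V^\circ)+K_1\nu\asymp\mathsf e_t^2+\nu .
\]
By \eqref{eq:descent}, $f_t$ is nonincreasing.

\emph{Fast modes.}
Parts (d) and (e) of Lemma~\ref{lem:geom} give
$\mathsf e_t\lesssim\|B_tV_t-B_*\bar V\|_W+\sqrt{\Delta_M}$. For $u\ge\lambda$, we have
\begin{align*}
 \|(B_tV_t-B_*\bar V)P_u^\perp\|_W
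 &=\|(G_t-\Xi_t)W^{-1/2}P_u^\perp\|_F\le u^{-1/2}\|G_t\|_F+\sqrt2\,\varepsilon,\\
 \|(B_tV_t-B_*\bar V)P_u\|_W&\le\|V_tP_u\|_W+\sqrt{\Tail(u)} .
\end{align*}
Combining these bounds with \eqref{eq:slow} and (S2), we obtain
\begin{equation}\label{eq:PL}
 f_t\lesssim u^{-1}\|G_t\|_F^2+(1+uH_t)^2(uH)^{\bar q}\nu .
\end{equation}

\emph{Doubling the horizon.}
For $0<s\le H$, let $t(s)$ be the last index with $H_{t(s)}\le s$, and put $\bar f(s)=f_{t(s)}$. If
$s\ge1$, then $H_{t(s)}-H_{t(s/2)}\ge s/4$, because $\eta_0\le1/4$. The two parts of
\eqref{eq:descent} therefore give
\begin{equation}\label{eq:grad}
 \|G_{t(s)}\|_F^2\le8\bar f(s/2)/s .
\end{equation}
Take $u=\Lambda/s$ in \eqref{eq:PL}, with $\Lambda\ge1$. For $1\le s\le H$ we get
\[
 \bar f(s)\le\frac K\Lambda\bar f(s/2)+K\Lambda^{2+\bar q}(H/s)^{\bar q}\nu .
\]
Fix $\Lambda$ with $K/\Lambda\le2^{-\bar q-1}$. Then
\[
 s^{\bar q}\bar f(s)\le\tfrac12(s/2)^{\bar q}\bar f(s/2)+KH^{\bar q}\nu .
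\]
For $s<1$ we have $s^{\bar q}\bar f(s)\le f_0\lesssim1+\nu\lesssim H^{\bar q}\nu$, since
$\nu\ge k^{1-b}\ge H^{-\bar q}$. Iteration gives $\bar f(s)\lesssim(H/s)^{\bar q}\nu$ for all
$s\le H$. The remaining claims follow from this bound, \eqref{eq:dist} and \eqref{eq:grad}.
\end{proof}

\subsection{The linear recursion}

Write $x_i=\Sigma^{1/2}g_i$, and define
\begin{equation}\label{eq:score}
 \delta_i=U^\top(p(A_*x_i)-y_i),\qquad
 Y=\frac1N\sum_i\delta_ig_i^\top,\qquad
 \zeta=YX^\top=\frac1N\sum_i\delta_iz_i^\top .
\end{equation}
The linear recursion is
\[
 \tV_0=0,\qquad \tV_{t+1}=\tV_t-\eta_{t+1}\widetilde G_t,\qquad
 \widetilde G_t=B_*(\tV_t-\bar V)W+\zeta .
\]

\begin{lemma}[Error of the linear recursion]\label{lem:linear}
We have $\tr\Omega_T\asymp Q$ and $H\,\E\|\widetilde G_T\|_F^2\lesssim Q$. If $k\to\infty$ and
$k/N\to0$, then $\widetilde E=\tV_TX-\Theta$ satisfies
\[
 \widetilde E\widetilde E^\top=\Omega_T+o_\PP(Q),\qquad
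 \widetilde E\Theta^\top=o_\PP(\sqrt Q).
\]
\end{lemma}

\begin{proof}
Solving the recursion on each mode gives
$\widetilde G_T\mathsf u_j=\sqrt{\mu_j}\,\Psi_j(Y\phi_j-B_*\theta_j)$. It also gives
$-\widetilde E=E_0+Z$, where
\[
 E_0=\Theta_\perp+\sum_j\Psi_j\theta_j\phi_j^\top,\qquad
 Z=\sum_jF_jY\phi_j\phi_j^\top,\qquad F_j=B_*^{-1}(I-\Psi_j).
\]
Note that $\Omega_T=E_0E_0^\top+N^{-1}\sum_jF_jB_*F_j^\top$.

For small $\eta_0$, we have $e^{-2H\mu_j}I\preceq\Psi_j\preceq e^{-cH\mu_j}I$. By (S2),
$\|E_0\|_F^2\ge e^{-4}\Tail(1/H)\gtrsim\beta$, and
\begin{equation}\label{eq:biasup}
 \Delta_M+\sum_je^{-cH\mu_j}\|\theta_j\|_2^2
 \le\Tail(1/H)+\sum_{n\ge0}e^{-c2^n}\Tail(2^{n+1}/H)\lesssim\beta .
\end{equation}
Hence $\|E_0\|_F^2\asymp\beta$ and $\|E_0\Theta^\top\|_F\lesssim\beta$. By (S1),
\[
 \sum_j\|F_j\|_\op^2\asymp\sum_j\min\{1,H\mu_j\}^2\asymp k .
\]
This proves $\tr\Omega_T\asymp Q$. Next, $\E\|Y\phi_j\|_2^2\le2/N$, so
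\[
 H\,\E\|\widetilde G_T\|_F^2\lesssim\sum_jH\mu_je^{-2cH\mu_j}\bigl(N^{-1}+\|\theta_j\|_2^2\bigr)
 \lesssim d_\lambda/N+\beta\lesssim Q .
\]
Finally, Lemma~\ref{lem:score} gives
\[
 ZZ^\top=\frac1N\sum_jF_jB_*F_j^\top+o_\PP(k/N),\qquad
 ZE_0^\top=O_\PP(\sqrt{\beta/N}),\qquad Z\Theta^\top=O_\PP(N^{-1/2}).
\]
The last two claims follow, because $\sqrt{\beta/N}\le Q/\sqrt k$, $N^{-1}\le Q/k$ and $Q\to0$.
\end{proof}

\subsection{The nonlinear response is negligible}

\begin{proposition}[Linearization]\label{prop:lin}
If $k\to\infty$ and $k/N\to0$, then $\|V_T-\tV_T\|_W=o_\PP(\sqrt Q)$. Consequently,
$E_T=V_TX-\Theta$ satisfies
\[
 E_TE_T^\top=\Omega_T+o_\PP(Q),\qquad E_T\Theta^\top=o_\PP(\sqrt Q).
\]
\end{proposition}

\begin{proof}
\emph{Late iterates.}
Fix $\vartheta\in(0,1]$. By Proposition~\ref{prop:path} and \eqref{eq:nu}, with probability tending
to one, every iterate with $H_t\ge\vartheta H$ satisfies
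$\mathsf e_t+\|V_t-V^\circ\|_\lambda\le Q^{1/4}$. Lemma~\ref{lem:dev}(d) with $v=k$ then gives
$\|\Xi_t-\Xi(V^\circ)\|_{\lambda,*}\lesssim Q^{3/4}$ for all these $t$.

The matrix $\Xi(V^\circ)-\zeta$ is a centered average of independent copies of
$U^\top(p(V^\circ z)-p(A_*x))z^\top$. By the Gaussian fourth moment bound,
\[
 \E\|\Xi(V^\circ)-\zeta\|_{\lambda,*}^2
 \le\frac1N\E\bigl[\|V^\circ z-A_*x\|_2^2\;z^\top(W+\lambda I)^{-1}z\bigr]\lesssim\frac{\beta k}N .
\]
Using Lemma~\ref{lem:geom}(d) as well, we obtain
\begin{equation}\label{eq:late}
 \max_{H_t\ge\vartheta H}\|B_t-B_*\|_\op=o_\PP(1),\qquad
 \max_{H_t\ge\vartheta H}\|\Xi_t-\zeta\|_{\lambda,*}=o_\PP(\sqrt Q).
\end{equation}
Over all $t\le T$, the first maximum is at most $1$. On $\mathcal B$, the second is at most
$\varepsilon+\|\zeta\|_{\lambda,*}=O_\PP(\sqrt Q)$.

\emph{Slow modes.}
Fix $\Lambda\ge1$ and put $u=\Lambda/H$. We have
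\[
 G_t-\widetilde G_t=B_*(V_t-\tV_t)W+(B_t-B_*)V_tW+\Xi_t-\zeta .
\]
The step driven by the first term is a contraction on every mode. Therefore
\[
 \|(V_T-\tV_T)P_u\|_W\le\frac\Lambda H\sum_{t<T}\eta_{t+1}
 \Bigl(\|B_t-B_*\|_\op\|V_tP_u\|_W+\sqrt2\,\|\Xi_t-\zeta\|_{\lambda,*}\Bigr).
\]
By \eqref{eq:slow}, $\max_t\|V_tP_u\|_W=O_\PP(\sqrt Q)$. The terms with $H_t<\vartheta H$
contribute $(\vartheta+1/H)\,O_\PP(\sqrt Q)$, where the last factor does not depend on $\vartheta$.
By \eqref{eq:late}, the other terms contribute $o_\PP(\sqrt Q)$. Since $\vartheta$ is arbitrary,
$\|(V_T-\tV_T)P_u\|_W=o_\PP(\sqrt Q)$. Applying \eqref{eq:late} at $t=T$, we get
\begin{equation}\label{eq:slowdone}
 \|(B_TV_T-B_*\tV_T)P_u\|_W=o_\PP(\sqrt Q)\qquad\text{for each fixed }\Lambda .
\end{equation}

\emph{Fast modes.}
We have $(B_TV_T-B_*\tV_T)W=G_T-\widetilde G_T-(\Xi_T-\zeta)$. Hence
\[
 \|(B_TV_T-B_*\tV_T)P_u^\perp\|_W
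 \le\Lambda^{-1/2}\sqrt H\bigl(\|G_T\|_F+\|\widetilde G_T\|_F\bigr)
 +\sqrt2\,\|\Xi_T-\zeta\|_{\lambda,*}.
\]
By Proposition~\ref{prop:path} and Lemma~\ref{lem:linear}, the factor multiplying $\Lambda^{-1/2}$
is $O_\PP(\sqrt Q)$, and it does not depend on $\Lambda$. The last term is $o_\PP(\sqrt Q)$. Since
$\Lambda$ is arbitrary, \eqref{eq:slowdone} gives $\|B_TV_T-B_*\tV_T\|_W=o_\PP(\sqrt Q)$.

\emph{Inversion.}
Lemmas~\ref{lem:linear} and~\ref{lem:geom}(d) give $\|B(\tV_T)-B_*\|_\op=o_\PP(\sqrt Q)$. Thus
\[
 \|B(V_T)V_T-B(\tV_T)\tV_T\|_W=o_\PP(\sqrt Q).
\]
With probability tending to one, both students lie in a fixed $W$-ball. So Lemma~\ref{lem:geom}(e)
proves the first claim. The other claims follow from Lemma~\ref{lem:linear}, because
$\|E_T-\widetilde E\|_F=\|V_T-\tV_T\|_W$.
\end{proof}

\section{Empirical Full-Batch GD after Memorization}\label{app:over}

This appendix uses only (S1) and (S3), which do not involve the horizon.

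\subsection{Norms on the span of the data}

\begin{lemma}[Norm comparison]\label{lem:span}
With probability at least $1-Ke^{-cN}$, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For all $V$ and all $\Lambda\ge1$,
$\|V\|_{\hW}^2\lesssim\Lambda\|V\|_W^2+\Lambda^{1-a}N^{-a}\|V\|_F^2$.
\item If the rows of $V$ lie in the span of $z_1,\dots,z_N$, then
$N^{-a}\|V\|_F^2+\|V\|_{\hW}^2\lesssim\|V\|_W^2$. This applies to every GD iterate.
\item If $M\ge2N$, then some $V^\sharp$ with $\|V^\sharp\|_F^2\lesssim N^a$ has \emph{unit margin}:
on each training example, the logit of the observed class exceeds every other logit by at least $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Lemma~\ref{lem:dev}(a) with $\lambda=(\Lambda N)^{-a}$ and $v=\Lambda N$, and take a
union bound over the integers $\Lambda\ge1$.

If $M<2N$, then $W\succeq cN^{-a}I$, so (b) follows from (a). Now let $M\ge2N$. The Gram matrix of
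the $z_i$ dominates $\mu_{2N}\mathsf G\mathsf G^\top$, where $\mathsf G$ is an $N\times2N$ standard
Gaussian matrix. So its smallest eigenvalue is at least $cN^{1-a}$, outside probability $Ke^{-cN}$.
Hence $\|V\|_{\hW}^2\ge cN^{-a}\|V\|_F^2$ on the span. Compare this with (a) for a large constant
$\Lambda$. Since $a>1$, we get $N^{-a}\|V\|_F^2\lesssim\|V\|_W^2$, and then (b) follows from (a).

For (c), take the minimum-norm solution of the equations $V^\sharp z_i=U^\top y_i$. Its squared norm
is at most $N/(cN^{1-a})$. Its logits on the sample are $y_i-\mathbf 1_C/C$.
\end{proof}

\subsection{Misalignment with the teacher}

For $V\ne0$, let $\mathsf n(V)=\|\Theta\|_FV/\|V\|_W$. This is the student rescaled to the norm of
the teacher.

\begin{proposition}[Misalignment]\label{prop:mis}
Fix $c_0>0$. There is $\omega>0$, depending also on $c_0$, such that along any sequence with
$N\to\infty$ and $k\ge c_0N$,
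\[
 \PP\bigl(V_T\ne0\ \text{and}\ \err(\mathsf n(V_T))>\omega\bigr)\to1 .
\]
On this event, $\err(V_T)\ge\omega/2$.
\end{proposition}

\begin{proof}
Work on $\mathcal B$ and on the event of Lemma~\ref{lem:span}. In this proof, put $\lambda=N^{-a}$
and $V^\circ=V^{(m)}$ with $m=\lfloor\sqrt N\rfloor$. Then $1/H\lesssim\lambda$ and
$d_\lambda\asymp N$. By (S3), $\err(V^\circ)\to0$ and $\lambda\|V^\circ\|_F^2\to0$. Chebyshev's
inequality gives $\hR(V^\circ)=\Risk_*+o_\PP(1)$.

\emph{The training loss falls below the Bayes risk.}
Let $G^\circ=\nabla\hR(V^\circ)$, and let $\zeta$ be as in \eqref{eq:score}. By
Lemma~\ref{lem:span}(a), $\|\cdot\|_{\hW}\lesssim\|\cdot\|_\lambda$. Duality and Cauchy--Schwarz
then give
\[
 \|G^\circ-\zeta\|_{\lambda,*}^2\lesssim P_N\|V^\circ z-A_*x\|_2^2=o_\PP(1).
\]
Lemma~\ref{lem:score}, with $F_j=(\mu_j/(\mu_j+\lambda))^{1/2}I$, gives
$\|\zeta\|_{\lambda,*}^2=\tr(B_*)d_\lambda/N+o_\PP(1)$. Thus $\|G^\circ\|_{\lambda,*}\gtrsim1$ with
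probability tending to one.

Apply \eqref{eq:comp} with $V=V^\circ-\vartheta G^\circ(W+\lambda I)^{-1}$. This comparator
satisfies $\|V-V^\circ\|_\lambda=\vartheta\|G^\circ\|_{\lambda,*}$. Since $\nabla^2\Phi\preceq I$,
\[
 \hR(V_T)\le\hR(V)+\frac{\|V\|_F^2}{2H}
 \le\hR(V^\circ)-(\vartheta-K\vartheta^2)\|G^\circ\|_{\lambda,*}^2+o(1).
\]
Choose a small constant $\vartheta$. Then there is a constant $c_1>0$ such that, with probability
tending to one,
\begin{equation}\label{eq:below}
 \hR(V_T)\le\Risk_*-c_1 .
\end{equation}
In particular $V_T\ne0$, because $\hR(0)=\log C\ge\Risk_*$.

\emph{An aligned student cannot achieve this.}
Write $V_T=\varrho\,\mathsf n(V_T)$, and suppose that $\err(\mathsf n(V_T))\le\omega\le1$. For large
$N$, we then have $\|\mathsf n(V_T)-V^\circ\|_W\le2\omega$. By Lemma~\ref{lem:span}(b),
$\lambda\|\mathsf n(V_T)-V^\circ\|_F^2\lesssim1$. Lemma~\ref{lem:span}(a) with $\Lambda=1/\omega$
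gives
\[
 \sqrt2\,\|\mathsf n(V_T)-V^\circ\|_{\hW}\le\omega':=K(\omega+\omega^{a-1})^{1/2}.
\]
Since the loss is $\sqrt2$-Lipschitz,
\begin{equation}\label{eq:ray}
 \hR(V_T)\ge\hR(\varrho V^\circ)-\varrho\,\omega' .
\end{equation}
By Lemma~\ref{lem:geom}(b), $P_N\psi(V^\circ z,y)\ge c_2$ with probability tending to one, for a
constant $c_2>0$. Then $\hR(\varrho V^\circ)\ge c_2\varrho$. If $\omega'\le c_2/2$, it follows from
\eqref{eq:ray} that $\varrho\le\varrho_1:=2(\log C)/c_2$.

The function $s\mapsto\hR(sV^\circ)$ has Lipschitz constant $O_\PP(1)$. Chebyshev's inequality on a
finite grid therefore gives $\inf_{0\le s\le\varrho_1}\hR(sV^\circ)\ge\Risk_*-o_\PP(1)$. If $\omega$
is so small that also $\varrho_1\omega'\le c_1/2$, then \eqref{eq:ray} contradicts \eqref{eq:below}
with probability tending to one.

The last claim holds because
$\|V_T-\mathsf n(V_T)\|_W=\bigl|\|V_TX\|_F-\|\Theta\|_F\bigr|\le\err(V_T)$.
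\end{proof}

\subsection{Logarithmic growth}

\begin{proposition}[Norm of an overtrained student]\label{prop:log}
Work on $\mathcal B$ and on the event of Lemma~\ref{lem:span}. Suppose that some $V^\sharp$ has
unit margin and $\|V^\sharp\|_F^2\lesssim N^a$. If $\tau$ exceeds a large constant, then
$\CE(V_T)\asymp\|V_T\|_W\asymp\log\tau$.
\end{proposition}

\begin{proof}
We have $\hR(sV^\sharp)\le re^{-s}$. Applying \eqref{eq:comp} with $V=(\log\tau)V^\sharp$ gives
\[
 \|V_T\|_F\lesssim N^{a/2}\log\tau,\qquad \hR(V_T)\lesssim\frac{\log^2\tau}\tau .
\]
The first bound and \eqref{eq:loc} give $\|V_T\|_W\lesssim\log\tau$.

For the reverse bound, note that
$\ell(h,y)\ge\log(1+e^{-\sqrt2\|h\|})\ge\frac12e^{-\sqrt2\|h\|}$. By Jensen's inequality,
$\hR(V_T)\ge\frac12\exp(-\sqrt2\|V_T\|_{\hW})$. Hence $\|V_T\|_{\hW}\gtrsim\log\tau$, and
Lemma~\ref{lem:span}(b) gives $\|V_T\|_W\gtrsim\log\tau$. Lemma~\ref{lem:geom}(c) completes the
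proof.
\end{proof}

\subsection{The separability threshold for two classes}

Let $C=2$. Whiten $z$, and rotate it so that its first coordinate is $\bar Vz/\|\bar V\|_W$. The
other coordinates are independent of $(\bar Vz,A_*x,y)$. Each student then corresponds to a pair
$(t,w)\in\R\times\R^{M-1}$ with $t^2+\|w\|^2=2\|V\|_W^2$, and
\[
 \hR(V)=\frac1N\sum_i\log\bigl(1+e^{-t\chi_i-(\mathsf Gw)_i}\bigr).
\]
Here the $\chi_i$ are independent copies of $\chi$, and $\mathsf G$ is an independent
$N\times(M-1)$ standard Gaussian matrix.

Lemma~\ref{lem:geom}(b) gives $\E(t\chi+s\gamma)_-\gtrsim(t^2+s^2)^{1/2}$. Hence
$c\le\kappa_*\le1/2$, and the minimum defining $\kappa_*$ is attained at some $|t_*|\le K$. Put
$\xi=(t_*\chi+\gamma)_-$. This variable is sub-Gaussian, since $|\chi|$ is the absolute value of a
standard Gaussian. The bound just stated and first-order optimality give
\begin{equation}\label{eq:foc}
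 \E\xi\ge2c_3,\qquad \E\xi\chi=0,\qquad -\E\xi\gamma=\E\xi^2=\kappa_* ,
\end{equation}
where $c_3>0$ is a constant.

\begin{lemma}[Margin and training loss near the threshold]\label{lem:gordon}
Let $M\le2N$ and $\rho=\sqrt{M/N}-\sqrt{\kappa_*}$. For small $\epsilon>0$, put
$\vartheta=c/\sqrt{\log(1/\epsilon)}$, with $c$ a small constant. With probability at least
$1-K_\epsilon e^{-c_\epsilon N}$, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\rho\ge2\epsilon$, then some $V^\sharp$ has unit margin and
$\|V^\sharp\|_F^2\lesssim N^a/\epsilon^2$.
\item For every student,
$\hR(V)\ge\vartheta\bigl[c_3-\sqrt{\kappa_*}\,\rho\|w\|-\epsilon(|t|+\|w\|)\bigr]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\boldsymbol\gamma\in\R^N$ and $\boldsymbol\gamma'\in\R^{M-1}$ be independent standard Gaussian
vectors. Put $\boldsymbol\chi=(\chi_i)_i$ and $\xi_i=(t_*\chi_i+\gamma_i)_-$. We apply Gordon's
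inequality \eqref{eq:gordon} conditionally on $\boldsymbol\chi$. By Bernstein's inequality, each
sample average below is within any fixed multiple of $\epsilon$ of its mean, outside probability
$K_\epsilon e^{-c_\epsilon N}$.

(a) Consider
\[
 \min_{\alpha\ge0,\ \|\alpha\|=1}\ \max_{\|w\|\le1}\
 \alpha^\top(\mathsf Gw+t_*\boldsymbol\chi-\epsilon\mathbf 1).
\]
In the auxiliary problem, choose $w=\boldsymbol\gamma'/\|\boldsymbol\gamma'\|$. Its value is then at
least
\[
 \|\boldsymbol\gamma'\|-\Bigl(\sum_i\xi_i^2\Bigr)^{1/2}-\epsilon\sqrt N
 \ge\sqrt N(\rho-3\epsilon/2)>0 .
\]
So the original value is nonnegative. By homogeneity, the same is true when $\alpha$ ranges over
the simplex. The minimax theorem now gives $w$ with $\|w\|\le1$ and
$t_*\chi_i+(\mathsf Gw)_i\ge\epsilon$ for all $i$. Let $V^\sharp$ correspond to
$(t_*,w)/\epsilon$, and use $W\succeq cN^{-a}I$.

(b) Define
\[
 \mathcal Y=\Bigl\{\alpha\in[0,\tfrac1{2\vartheta}]^N:\ \mathbf 1^\top\alpha\ge c_3N,\
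 |\alpha^\top\boldsymbol\chi|\le\epsilon N\Bigr\},\qquad
 \alpha_i^\circ=\xi_i\mathbf 1\{\xi_i\le\tfrac1{2\vartheta}\}.
\]
Truncation changes each expectation in \eqref{eq:foc} by at most
$Ke^{-c'/\vartheta^2}\le\epsilon/8$. Hence, with the stated probability,
$\alpha^\circ\in\mathcal Y$ and
\[
 -\boldsymbol\gamma^\top\alpha^\circ-\|\alpha^\circ\|\|\boldsymbol\gamma'\|
 >N\bigl(\kappa_*-\sqrt{\kappa_*M/N}-\epsilon\bigr)=-N(\sqrt{\kappa_*}\,\rho+\epsilon).
\]
The left side bounds from below the auxiliary value of
$\min_{\|w\|=1}\max_{\alpha\in\mathcal Y}(-\alpha^\top\mathsf Gw)$. By Gordon's inequality, every
$w$ therefore admits some $\alpha\in\mathcal Y$ with
$-\alpha^\top\mathsf Gw\ge-N(\sqrt{\kappa_*}\rho+\epsilon)\|w\|$.

For $x\in[0,1/2]$ and $v\in\R$, Fenchel duality gives
\[
 \log(1+e^{-v})\ge-x\log x-(1-x)\log(1-x)-xv\ge x(1-v).
\]
Take $x=\vartheta\alpha_i$ and $v=t\chi_i+(\mathsf Gw)_i$, and average over $i$.
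\end{proof}

\section{Multiclass Decision Geometry and Metric Expansions}\label{app:dec}

\begin{lemma}[Leading terms of the metrics]\label{lem:metric}
Let $E=VX-\Theta$, $\Omega=EE^\top$ and $s=\|E\|_F$. Along any sequence with $s\to0$ and
$\|E\Theta^\top\|_F=o(s)$,
\[
 \CE(V)=\tfrac12\tr(B_*\Omega)+o(s^2).
\]
Under Assumption~\ref{as:dec}, we also have
\[
 \ZO(V)=\tfrac12\sum_{l<l'}\pi_{ll'}w_{ll'}^\top\Omega w_{ll'}+o(s^2),\qquad
 D(V)=\sum_{l<l'}\omega_{ll'}\sqrt{\tfrac2\pi w_{ll'}^\top\Omega w_{ll'}}+o(s).
\]
The three leading terms have orders $s^2$, $s^2$ and $s$. Moreover, under
Assumption~\ref{as:dec}, every student satisfies $\ZO(V)\lesssim s^2$ and $D(V)\lesssim s$.
\end{lemma}

\begin{proof}
For a standard Gaussian $g$, put $h=\Theta g$ and $e=Eg/s$. The student logits are $h+se$. It is
enough to treat subsequences along which the covariance of $(h,e)\in\R^{2r}$ converges. Represent
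these vectors as the square root of their covariance times one fixed Gaussian vector, so that they
converge almost surely. In the limit, $h$ and $e$ are independent. The cross-entropy formula now
follows from \eqref{eq:breg} by dominated convergence.

Fix an ordered pair $l\ne l'$, and put $w=w_{ll'}$ and $\mathsf m=w^\top h$. The variance of
$\mathsf m$ is of order one. Gaussian regression gives
$(h,e)=(h^\perp,e^\perp)+\mathsf m\,(n,n')$, where $(h^\perp,e^\perp)$ is independent of
$\mathsf m$. The vectors $n,n'$ are deterministic and bounded.

On the event $\{g_*=l,\ g_V=l'\}$ we have $0\le\mathsf m\le-s\,w^\top e$. For small $s$, this
implies $0\le\mathsf m\le2s|w^\top e^\perp|$. The regret on this event is
$p_l(h)(1-e^{-\mathsf m})\le\mathsf m$. Since $\mathsf m$ has a bounded density, we obtain
$D(V)\lesssim s$ and $\ZO(V)\lesssim s^2$. These bounds do not use the condition on
$E\Theta^\top$, and they are trivial when $s$ is not small.

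For the limits, integrate over $\mathsf m=sv$. Suppose that $l$ and $l'$ strictly beat all other
classes at the limiting $h^\perp$. Then the indicator of the event tends to
$\mathbf 1\{0<v<-w^\top e\}$ for almost every $v$. If another class strictly beats them, the
indicator tends to zero. A tie with a third class has probability zero by Assumption~\ref{as:dec}.
The regret divided by $s$ tends to $v\,p_l(h^\perp)$. The previous paragraph supplies the
domination, and the limiting $e$ is independent of $h^\perp$. Therefore the pair contributes
\[
 s\,\omega_{ll'}\E(w^\top e)_-+o(s)\ \text{ to }D(V),\qquad
 \tfrac12s^2\pi_{ll'}\E(w^\top e)_-^2+o(s^2)\ \text{ to }\ZO(V).
\]
Adding the two orders of each pair gives the stated formulas.

The weights are positive continuous functions of $\Theta\Theta^\top$, which ranges over a compact
set of positive definite matrices. Since $\sum_{l<l'}w_{ll'}w_{ll'}^\top=CI_r$ and
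$B_*\asymp I_r$, the leading terms have the claimed orders.
\end{proof}

\begin{lemma}[Global rigidity]\label{lem:rigid}
Suppose that Assumption~\ref{as:dec} holds. For every $\omega>0$ there is $c_\omega>0$ such that
$\err(\mathsf n(V))\ge\omega$ implies $\ZO(V)\ge c_\omega$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence with $\ZO(V)\to0$ and $\err(\mathsf n(V))\ge\omega$. As above, pass to
an almost sure limit $(h,h')$ of $(A_*x,\mathsf n(V)z)$. Then $\E\|h'\|^2=\E\|h\|^2$ and
$\E\|h-h'\|^2\ge\omega^2$. The top class of $h$ is almost surely unique, so $D(V)\to0$. Thus,
almost surely, $w_{ll'}^\top h'\ge0$ for all $l'$ whenever $l$ is the top class of $h$.

Write $h'=Ah+e'$, with $e'$ Gaussian and independent of $h$. A nondegenerate Gaussian variable is
unbounded below, so $w_{ll'}^\top e'=0$ for every pair. Hence $e'=0$. The linear form
$w_{ll'}^\top A$ is nonnegative on the decision cone of $l$, and nonpositive on that of $l'$. It
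therefore vanishes on their common facet, which spans $w_{ll'}^\perp$. So
$A^\top w_{ll'}=\alpha_{ll'}w_{ll'}$ with $\alpha_{ll'}\ge0$.

As in \citet{chen2026}, the identities $w_{ll'}+w_{l'l''}=w_{ll''}$ force all the $\alpha_{ll'}$ to
be equal. The equality of second moments then gives $A=I$. This contradicts
$\E\|h-h'\|^2\ge\omega^2$.
\end{proof}

\section{Proofs of the Scaling Theorems}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:sharp} and of the exact formulas in Theorem~\ref{thm:class}]
Lemma~\ref{lem:linear} gives $\tr(B_*\Omega_T)\asymp\tr\Omega_T\asymp Q$. By
Proposition~\ref{prop:lin} and Lemma~\ref{lem:metric}, each metric divided by its claimed leading
term tends to one in probability.

On $\mathcal B$, Proposition~\ref{prop:path} gives $\err(V_T)^2\lesssim\nu$. By
Lemmas~\ref{lem:geom}(c) and~\ref{lem:metric}, each ratio is then $O(1+\nu/Q)$. These variables are
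bounded in $L^2$ by \eqref{eq:nu}, so they are uniformly integrable. The event $\mathcal B^c$
contributes $o(1/N)=o(Q)$. For cross-entropy this follows from \eqref{eq:bad}, and for the other
two metrics it follows from their boundedness.
\end{proof}

The limits just proved hold along every admissible sequence. So, for $c_0$ small and $K_0$ large,
\begin{equation}\label{eq:small}
 \E\,\CE(V_T)\asymp Q,\qquad \E\,\ZO(V_T)\asymp Q,\qquad \E\,D(V_T)\asymp\sqrt Q
 \qquad\text{whenever }k\le c_0N .
\end{equation}
Indeed, if no such constants existed, the counterexamples would form a sequence that violates those
limits. The first relation requires the ceiling on $H$, and the other two require
Assumption~\ref{as:dec}.

Fix this $c_0$. After increasing $K_0$, the event of Proposition~\ref{prop:mis} has probability at
least $1/2$ whenever $k\ge c_0N$. Lemmas~\ref{lem:geom}(c) and~\ref{lem:rigid} then give
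\begin{equation}\label{eq:large}
 \E\,\CE(V_T)\gtrsim1,\qquad 1\ge\E\,D(V_T)\ge\E\,\ZO(V_T)\gtrsim1
 \qquad\text{whenever }k\ge c_0N .
\end{equation}

\begin{proof}[End of the proof of Theorem~\ref{thm:class}]
Combine \eqref{eq:small} and \eqref{eq:large}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
By \eqref{eq:loc}, \eqref{eq:bad} and Lemma~\ref{lem:geom}(c), we always have
$\E\,\CE(V_T)\lesssim1+\sqrt\tau$. With \eqref{eq:large}, this proves (iii).

In (i), the case $k\le c_0N$ is \eqref{eq:small}. Otherwise $M>c_0N$, so $\tau\le1$. Then
$k\asymp N$, and both sides of \eqref{eq:power} are of order one.

In (ii), if $\tau\le1$, then $k=H^{1/a}\le N$, and \eqref{eq:log} is equivalent to
\eqref{eq:power}. If $\tau\ge1$ is bounded, part (iii) applies. For large $\tau$, use
Lemma~\ref{lem:span}(c), Proposition~\ref{prop:log} and \eqref{eq:bad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:peak}]
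\emph{Below the threshold.}
Let $M\le(\kappa_*-\epsilon)N$, so that $\rho\le-\epsilon/2$. By \eqref{eq:small},
\eqref{eq:large} and \eqref{eq:bad}, it suffices to show that $\|V_T\|_W\lesssim1$ outside
probability $Ke^{-cN}$. Outside such an event, every student satisfies
\[
 \hR(V)\ge\frac1N\sum_i(t\chi_i)_--\frac{\|\mathsf Gw\|}{\sqrt N}\ge c|t|-K\|w\| .
\]
Since $\hR(V_T)\le\log2$ on $\mathcal B$, the coordinates of $V_T$ obey $|t|\le K(1+\|w\|)$. Apply
Lemma~\ref{lem:gordon}(b) with a parameter $\epsilon'$ equal to a small multiple of $\epsilon$. It
gives $\log2\ge\vartheta(c\epsilon\|w\|-K)$. This bounds $\|w\|$, and hence $\|V_T\|_W$.

\emph{Above the threshold.}
The case $M\ge2N$ is Theorem~\ref{thm:all}(ii). If $(\kappa_*+\epsilon)N\le M\le2N$, then
$\rho\ge\epsilon/3$. Lemma~\ref{lem:gordon}(a) supplies the separator required by
Proposition~\ref{prop:log}. Also $k\asymp H^{1/a}$ when $\tau\le1$. So the proof of
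Theorem~\ref{thm:all}(ii) applies.

\emph{The peak.}
The upper bound is Theorem~\ref{thm:all}(iii). For the lower bound, use Lemma~\ref{lem:gordon} with
$\epsilon=\epsilon_\tau$, so that $\vartheta\asymp(\log\tau)^{-1/2}$. For $N$ large in terms of
$\tau$, its event and $\mathcal B$ hold together with probability at least $1/2$. Applying
\eqref{eq:comp} with $V=(\log\log\tau)V^\sharp$ gives
\[
 \hR(V_T)\le\frac1{\log\tau}+\frac{K(\log\log\tau)^2}{\epsilon_\tau^2\tau}
 =\frac{1+K(\log\log\tau)^2}{\log\tau}\le\frac{c_3\vartheta}2
\]
for large $\tau$. Since $\rho\le3\epsilon_\tau$, Lemma~\ref{lem:gordon}(b) forces
$4\epsilon_\tau(|t|+\|w\|)\ge c_3/2$. Thus $\|V_T\|_W\gtrsim1/\epsilon_\tau$, and
Lemma~\ref{lem:geom}(c) gives $\CE(V_T)\gtrsim\sqrt{\tau/\log\tau}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tune}]
By \eqref{eq:small} and \eqref{eq:large}, it suffices to minimize $Q$ over $k\le c_0N$. We have
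$k^{1-b}+k/N\gtrsim N^{-(b-1)/b}$, and the two orders agree exactly when $k\asymp N^{1/b}$. The
remaining term of $Q$ is then $O(k^{1-b})$ exactly when $M\gtrsim k^{b-a}L_k$. The last quantity
has order $k$, $k\log k$ or $k^{b-a}$, according as $b<a+1$, $b=a+1$ or $b>a+1$.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\subsection{External Tools}

The following three facts can be found in \citet{vershynin2018}.
\begin{itemize}[leftmargin=*]
\item For $n\ge m$, the singular values of an $n\times m$ standard Gaussian matrix lie within
$\sqrt m+v$ of $\sqrt n$, outside probability $2e^{-cv^2}$.
\item A $1$-Lipschitz function of a standard Gaussian vector lies within $v$ of its mean, outside
probability $2e^{-cv^2}$.
\item The same bound holds for a convex $1$-Lipschitz function of independent signs.
\end{itemize}

We use Gordon's inequality in the form of \citet[Theorem 3]{toh2015}. Let $\mathsf G$,
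$\boldsymbol\gamma$ and $\boldsymbol\gamma'$ have independent standard Gaussian entries. Let
$\mathcal X,\mathcal Y$ be compact, and let $\varphi$ be continuous. For every $v\in\R$,
\begin{equation}\label{eq:gordon}
 \PP\Bigl(\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\,y^\top\mathsf Gx+\varphi(x,y)<v\Bigr)
 \le2\,\PP\Bigl(\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\,
 \|x\|\boldsymbol\gamma^\top y+\|y\|{\boldsymbol\gamma'}^\top x+\varphi(x,y)\le v\Bigr).
\end{equation}
We call the problem on the right the auxiliary problem.

Finally, we use the following consequence of \citet[Theorem 5.5]{dirksen2015}. Let $\mathcal F$ be
a class of functions with $\sup_{f\in\mathcal F}\|f\|_{\psi_2}\le1$. Let $\gamma_2$ be its
Talagrand functional for the $\psi_2$ metric. For $v\ge1$, with probability at least $1-e^{-v}$,
\begin{equation}\label{eq:dirksen}
 \sup_{f\in\mathcal F}|(P_N-P)f^2|\lesssim\sqrt{\frac{\gamma_2^2+v}N}+\frac{\gamma_2^2+v}N .
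\end{equation}
For a subset of a Euclidean space, $\gamma_2$ is at most a constant times the Gaussian width. This
is the majorizing measure theorem \citep{talagrand2014}.

\subsection{Uniform Deviations}

\begin{lemma}[Deviations at the effective dimension]\label{lem:dev}
Fix $\lambda\in[0,1]$ and $v\ge1$, and put
$\epsilon_{\lambda,v}=\sqrt{(d_\lambda+v)/N}+(d_\lambda+v)/N$. Each of the following statements
holds with probability at least $1-Ke^{-v}$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For all $V$, $\|V\|_{\hW}^2\le\|V\|_W^2+K\epsilon_{\lambda,v}\|V\|_\lambda^2$.
\item For all $V$, $|(P_N-P)\psi(Vz,y)|\lesssim\epsilon_{\lambda,v}\|V\|_\lambda$.
\item For fixed $R_0\ge1$,
$\sup_{\|V\|_\lambda\le R_0}\|\Xi(V)\|_{\lambda,*}\lesssim R_0\,\epsilon_{\lambda,v}$.
\item For fixed $V^\circ$ and $s>0$,
$\sup_{\|V-V^\circ\|_\lambda\le s}\|\Xi(V)-\Xi(V^\circ)\|_{\lambda,*}\lesssim s\,\epsilon_{\lambda,v}$.
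\end{enumerate}
\end{lemma}

\begin{proof}
Let $f_1(h;z,y)$ and $f_2(h;z,y)$ be $O(1)$-Lipschitz in $h\in\R^r$, and bounded by a constant at
$h=0$. Consider the functions $f_1(Vz;z,y)\pm f_2(V'z;z,y)$ with
$\|V\|_\lambda,\|V'\|_\lambda\le1$. Their $\psi_2$ norms are $O(1)$. Their $\psi_2$ increments are
at most a constant times the $W$-distances of the parameters. In the metric $\|\cdot\|_W$, the unit
ball of $\|\cdot\|_\lambda$ is an ellipsoid of Gaussian width at most $\sqrt{rd_\lambda}$. So
\eqref{eq:dirksen} and polarization give
\[
 \sup_{\|V\|_\lambda,\|V'\|_\lambda\le1}\bigl|(P_N-P)f_1(Vz;z,y)f_2(V'z;z,y)\bigr|
 \lesssim\epsilon_{\lambda,v}.
\]
For (b), take $f_1=\psi$ and $f_2=1$, and use homogeneity. For (a), (c) and (d), take $f_2=h_l$,
and take $f_1$ to be respectively
\[
 h_l,\qquad R_0^{-1}\,\partial_l\ell(R_0h,y),\qquad
 s^{-1}\bigl[\partial_l\Phi(V^\circ z+sh)-\partial_l\Phi(V^\circ z)\bigr].
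\]
Sum over $l\le r$. Part (a) follows by homogeneity, and parts (c) and (d) follow by duality.
\end{proof}

\subsection{The Filtered Score}

\begin{lemma}[Covariance of the filtered score]\label{lem:score}
Let $F_1,\dots,F_M\in\R^{r\times r}$ be deterministic with $\|F_j\|_\op\lesssim1$. Put
$n=\sum_j\|F_j\|_\op^2$ and $Z=\sum_jF_jY\phi_j\phi_j^\top$, with $Y$ as in \eqref{eq:score}. For
every deterministic $A\in\R^{r\times d}$,
\[
 \E\|ZA^\top\|_F^2\lesssim\frac{\|A\|_F^2}N,\qquad
 \E\Bigl\|ZZ^\top-\frac1N\sum_jF_jB_*F_j^\top\Bigr\|_F\lesssim\frac{1+\sqrt n+n/\sqrt N}N .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto the row space of $\Theta$, which has rank at most $r$. Replace
$\Pi g_i$ by an independent copy, and call the resulting vector $g_i'$. The residual $\delta_i$
depends on $g_i$ only through $\Pi g_i$. So the $g_i'$ are standard Gaussian and independent of the
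$\delta_i$. Define $Y'$ and $Z'$ with $g_i'$ in place of $g_i$. The summands of $Y-Y'$ are
independent and centered, and $\|\delta_i\|_2^2\le2$. Hence
\[
 \E\|Z-Z'\|_F^2\lesssim\E\|Y-Y'\|_F^2\le4r/N .
\]

Given the $\delta_i$, the vectors $Y'\phi_j$ are independent with law
$\mathcal N(0,\widehat B/N)$, where $\widehat B=N^{-1}\sum_i\delta_i\delta_i^\top\preceq2I$. This
gives $\E\|Z'A^\top\|_F^2\lesssim\|A\|_F^2/N$ and $\E\|Z'\|_F^2\lesssim n/N$. The matrix
$Z'Z'^\top$ has conditional mean $N^{-1}\sum_jF_j\widehat BF_j^\top$ and conditional variance
$O(n/N^2)$. Also $\E\widehat B=B_*$ and $\E\|\widehat B-B_*\|_F\lesssim N^{-1/2}$.

These bounds prove both claims for $Z'$. Passing from $Z'$ to $Z$ adds $O(\|A\|_F^2/N)$ to the
first bound. By Cauchy--Schwarz, it adds $O((1+\sqrt n)/N)$ to the second.
\end{proof}

\end{document}
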